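# The cost of generating Faber–Walsh polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the task of generating the Faber–Walsh polynomials $b_0,\dots,b_K$ of a compact set, in this order, by linear combinations and multiplications by $z$. We show that bounded memory and $O(K)$ multiplications suffice if and only if Walsh's conformal map $\Phi$ satisfies an irreducible polynomial equation $F(z,\Phi)=0$ that is monic in $\Phi$. The least memory and the least asymptotic number of multiplications per degree are then the two partial degrees of $F$. For unions of real intervals one of which has irrational equilibrium mass, for two disks of equal radius, and for polygons whose angles are rational multiples of $\pi$, the least number of multiplications with memory $S$ is of order $K+K^2/S$. No sequence of polynomials of degrees $0,\dots,K$ costs more than this. The results include the classical Faber polynomials.

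## 1 Introduction

The Faber polynomials of a simply connected compact set are a standard tool for constructing iterative methods [3, 18]. In such a method a polynomial $p$ stands for a vector $p(A)v$. A multiplication by $z$ is then a matrix-vector product, and each stored polynomial occupies a vector. The usual recursion for a Faber polynomial involves all its predecessors. Liesen [10] showed that it can be replaced by a recursion of fixed length when the conformal map from the exterior of a disk onto the exterior of the set is rational; see [7] for related iterative methods.

Walsh [20, 21] extended the Faber polynomials to sets with several components, using a conformal map $\Phi$ onto a lemniscatic domain. Sète and Liesen [17] studied these *Faber–Walsh polynomials* with a view to numerical linear algebra and proved that, after normalization, they are asymptotically optimal. Their recursion [17, Proposition 2.4], which goes back to [16], uses one multiplication by $z$ per degree. However, it carries a number of auxiliary polynomials that grows with the final degree.

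Our aim is to decide how far this recursion can be improved. We allow arbitrary auxiliary polynomials and arbitrary coefficients, which may change from step to step. Let $M(K,S)$ be the least number of multiplications by $z$ needed to generate the Faber–Walsh polynomials of degrees $0,\dots,K$, in this order, when $S$ polynomials can be stored besides the constant $1$. One always has $M(K,S)\le K+K^2/(2S)$. We prove the following.

- If $\Phi$ is transcendental, then for each $S$ this bound is asymptotically sharp up to a factor $16$ along a sequence of values of $K$.
- If $\Phi$ is algebraic with minimal polynomial $F(z,w)$, then $M(K,S)=O(K)$ exactly when $F$ can be taken monic in $w$ and $S\ge\deg_wF$. In this case $M(K,S)/K\to\deg_zF$. In particular, Liesen's rationality condition is necessary for bounded memory with one multiplication per degree.
- For $N$ real intervals, let $n\le\infty$ be the least common denominator of their equilibrium masses. Linear cost is possible exactly when $S\ge2n$, and it then amounts to $n$ multiplications per degree. For $S\le n$ and all $K$ we have $M(K,S)\ge K^2/(1536NS)$.

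These bounds concern the whole sequence, without divisions. They do not concern the evaluation of a single polynomial, and we do not study the numerical stability of the optimal schemes.

We are not aware of earlier lower bounds of this kind for Faber or Faber–Walsh polynomials. The closest impossibility results concern recursions of a prescribed form, for orthogonal Krylov bases [4] and for Bergman polynomials [8]. Our proofs adapt ideas from other areas. Cutting a computation into windows is standard for time-space tradeoffs [19]. Lemma 3.4 is a power series version of an argument of Gel'fond, in the form due to Davenport and Schmidt [2]. Lemma 3.8 combines an idea of Kolchin [9] with a multiplicity estimate of the kind studied in [6]. The optimal scheme is modeled on the construction of difference operators from divisors on a curve [11].

Section 2 recalls Walsh's construction and defines the model of computation. Section 3 contains the results for general sets. We apply them to real intervals in Section 4 and to three families of non-real sets in Section 5.

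## 2 The Faber–Walsh polynomials and their recursions

We start with Walsh's mapping theorem.

**Theorem 2.1** ([20]; see [17, Theorem 2.1]). *Let $E$ be the union of $N\ge1$ mutually exterior simply connected compact sets $E_1,\dots,E_N\subseteq\mathbb C$, none a single point, and let $\mu$ be its logarithmic capacity. There are distinct points $a_1,\dots,a_N$, positive numbers $m_1,\dots,m_N$ with sum $1$, and a conformal bijection*
$$\Phi:\widehat{\mathbb C}\setminus E\to\{w\in\widehat{\mathbb C}:|U(w)|>\mu\},\qquad U(w)=\prod_{j=1}^N(w-a_j)^{m_j},$$
*with $\Phi(z)=z+O(1/z)$ at infinity. The map and its image are unique.*

We write $\psi=\Phi^{-1}$. Throughout, $(\alpha_k)_{k\ge1}$ is any sequence in $\{a_1,\dots,a_N\}$ such that $a_j$ occurs $km_j+O(1)$ times among $\alpha_1,\dots,\alpha_k$. Put $u_k(w)=\prod_{i=1}^k(w-\alpha_i)$, and let $[f]$ denote the polynomial part of a Laurent series $f$ at infinity. By [17, Corollary 3.1], the $k$th Faber–Walsh polynomial is
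$$b_k=[u_k(\Phi)]. \tag{2.1}$$
It is monic of degree $k$, and for $N=1$ it is the monic Faber polynomial. We write $\Pi_r$ for the polynomials in $z$ of degree at most $r$.

**Definition 2.2.** A *scheme* with *memory* $S\ge1$ and *cost* $M$ is a sequence of linear subspaces $V_0=\mathbb C,V_1,\dots,V_M$ of $\mathbb C[z]$ such that $1\in V_t$, $\dim V_t\le S+1$, and
$$V_{t+1}\subseteq V_t+\mathbb C\,zv_t\quad\text{for some }v_t\in V_t,\qquad 0\le t<M.$$
It *generates* $p_0,\dots,p_K$ if there are times $t_0\le t_1\le\dots\le t_K$ with $p_k\in V_{t_k}$. We denote by $M(K,S)$ the least cost of a scheme with memory $S$ that generates $b_0,\dots,b_K$.

The space $V_t$ is spanned by the starting vector and the $S$ vectors kept after the $t$th matrix-vector product. Linear combinations are free, so the normalization of the $b_k$ plays no role. A recursion of fixed length whose coefficients and inhomogeneous terms are polynomials of bounded degree gives schemes with bounded memory and cost $O(K)$. So does a finite system of such recursions, like the multiple recursions in [1].

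**Proposition 2.3.** *For all $K,S\ge1$,*
$$K\le M(K,S)\le K+\frac{K^2}{2S}.$$
*The same bounds hold for any polynomials $p_0,\dots,p_K$ with $\deg p_k=k$.*

*Proof.* The lower bound follows from $V_t\subseteq\Pi_t$.

For the upper bound we may take the $p_k$ monic. Consider a block of at most $S$ consecutive indices, the largest being $k$. Horner's rule gives monic polynomials $h_0=1,h_1,\dots,h_k=p_k$ with $h_{i+1}-zh_i\in\mathbb C$. They form a basis of $\Pi_k$, in which we expand the other polynomials of the block. After step $i$ we keep $h_i$ and the $i$th partial sums of these at most $S-1$ expansions. This generates the block at cost $k$.

We treat the blocks with largest indices $K-iS\ge0$ in increasing order. The total cost is $\sum_{i\ge0}\max\{K-iS,0\}\le K+K^2/(2S)$. ∎

## 3 On the cost for general sets

We first relate $M(K,S)$ to the order of contact between the graph of $\Phi$ and algebraic curves. We then treat transcendental and algebraic maps, derive bounds that are uniform in $K$ and $S$, and finally consider perturbations.

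If $\Phi$ is algebraic, let $F\in\mathbb C[z,w]$ be irreducible with $F(z,\Phi(z))=0$, and put
$$d=\deg_wF,\qquad e=\deg_zF.$$
On the compact Riemann surface $X$ of $F$, the meromorphic functions $z$ and $w$ have degrees $d$ and $e$, respectively. We call $\Phi$ *integral* if the coefficient of $w^d$ in $F$ is constant. Equivalently, every pole of $w$ on $X$ is a pole of $z$. If $\Phi$ is transcendental, we put $d=e=\infty$.

Near infinity we use the coordinates $x=1/z$ and $y=1/w$, in which $\Phi$ becomes
$$\varphi(x)=1/\Phi(1/x)=x+O(x^3).$$
A polynomial $R\in\mathbb C[x,y]$ has *type* $(r,s)$ if $\deg_xR\le r$ and $\deg_yR\le s$. Let $\operatorname{ord}R$ be the order of vanishing of $R(x,\varphi(x))$ at $x=0$, and put
$$\nu(r,s)=\sup\{\operatorname{ord}R: R\ne0\text{ of type }(r,s)\}.$$
In the algebraic case, the polynomials of infinite order are the multiples of the irreducible polynomial $\widehat F=x^ey^dF(1/x,1/y)$, whose partial degrees are $e$ and $d$. The polynomials of type $(r,s)$ and order at least $i$ form a decreasing chain of finite-dimensional spaces, which must become stationary. Hence
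$$\nu(r,s)<\infty\quad\Longleftrightarrow\quad r<e\ \text{ or }\ s<d. \tag{3.1}$$

**Lemma 3.1.** *If $R_1,R_2$ are nonzero coprime polynomials of types $(r_1,s_1)$ and $(r_2,s_2)$, then*
$$\min\{\operatorname{ord}R_1,\operatorname{ord}R_2\}\le r_1s_2+r_2s_1.$$
*In particular, if $\Phi$ is algebraic and $R$ has type $(r,s)$ and finite order, then $\operatorname{ord}R\le rd+se$.*

*Proof.* If neither polynomial involves $y$, one of them is nonzero at $x=0$. Otherwise their resultant with respect to $y$ is a nonzero polynomial in $x$ of degree at most $r_1s_2+r_2s_1$. It lies in the ideal generated by $R_1$ and $R_2$, so it vanishes at $0$ to at least the smaller of their orders. For the last assertion take $R_2=\widehat F$. ∎

The next lemma is the source of all our lower bounds. We call a sequence of polynomials $(p_k)$ *$(r,s)$-free at $k$* if the polynomials
$$z^i,\quad z^ip_{k+j},\qquad 0\le i\le r,\quad 0\le j\le s,$$
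are linearly independent.

**Lemma 3.2.** *Let a scheme with memory $S$ generate $p_0,\dots,p_K$ at the times $t_0,\dots,t_K$. If $k+s\le K$ and the sequence is $(r,s)$-free at $k$, then*
$$t_{k+s}-t_k\ge(r+1)(s+1-S).$$

*Proof.* For $t\ge t_k$ put
$$W_t=\sum_{i=0}^r z^i\,(V_{t_k}+V_{t_k+1}+\dots+V_t).$$
Then $\dim W_{t_k}\le(r+1)(S+1)$. Since $zv_t,\dots,z^rv_t$ already lie in $W_t$, we have $W_{t+1}\subseteq W_t+\mathbb Cz^{r+1}v_t$. Thus each step raises the dimension by at most one. By assumption, $\dim W_{t_{k+s}}\ge(r+1)(s+2)$. ∎

Given $k$ and $q_0,\dots,q_s\in\Pi_r$, we define the polynomials
$$R(z,w)=\sum_{j=0}^sq_j(z)\frac{u_{k+j}(w)}{u_k(w)},\qquad \widehat R(x,y)=x^ry^sR(1/x,1/y). \tag{3.2}$$
Since $u_{k+j}/u_k$ has degree $j$, they vanish only if all $q_j$ do.

**Lemma 3.3.** *If $\sum_{j=0}^sq_jb_{k+j}\in\Pi_r$, then $\operatorname{ord}\widehat R\ge k+s$. Consequently, $(b_k)$ is $(r,s)$-free at $k$ whenever $s\ge1$ and $k\ge\nu(r,s)$.*

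*Proof.* By (2.1), $b_{k+j}=u_{k+j}(\Phi)+O(1/z)$. Hence $u_k(\Phi)R(z,\Phi)=O(z^r)$, and so $R(z,\Phi)=O(z^{r-k})$. This is the first assertion. If $k+s>\nu(r,s)$, it forces $\widehat R=0$. ∎

We apply the two lemmas to consecutive windows of length $s$, starting at $k=\nu(r,s)$. For $s\ge S$ and $\nu(r,s)\le K$ this gives
$$M(K,S)\ge(r+1)(s+1-S)\Big\lfloor\frac{K-\nu(r,s)}{s}\Big\rfloor. \tag{3.3}$$

### 3.1 Transcendental maps

A transcendental series may have very high contact with some algebraic curves. The following lemma shows that this cannot happen for all large $r$.

**Lemma 3.4.** *If $\Phi$ is transcendental and $s\ge1$, then $\liminf_{r\to\infty}(\nu(r,s)-2sr)<\infty$.*

*Proof.* Suppose that $\nu(r,s)-2sr\to\infty$. The quantity $\Delta(R)=\operatorname{ord}R-2s\deg_xR$ is additive under multiplication, and it is negative for $R=x-c$. A polynomial of type $(r,s)$ has at most $s$ irreducible factors that involve $y$, counted with multiplicity. Factoring polynomials that attain $\nu(r,s)$, we therefore find irreducible polynomials $R_i$ with $\deg_yR_i\le s$ and $\Delta(R_i)\to\infty$. By (3.1), the degrees $r_i=\deg_xR_i$ tend to infinity.

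Every nonzero $R$ of type $(r_i-1,s)$ is coprime to $R_i$. Lemma 3.1 shows that one of the two has order at most $s(2r_i-1)$. For large $i$ we have $\operatorname{ord}R_i>2sr_i$, so it must be $R$. Thus $\nu(r_i-1,s)\le2s(r_i-1)+s$, a contradiction. ∎

**Theorem 3.5.** *If $\Phi$ is transcendental, then for every $S\ge1$,*
$$\frac1{32S}\le\limsup_{K\to\infty}\frac{M(K,S)}{K^2}\le\frac1{2S}.$$

*Proof.* The upper bound follows from Proposition 2.3. Put $s=2S-1$, and let $r\to\infty$ along a sequence with $\nu(r,s)\le2sr+O(1)$. For $K=4sr$, inequality (3.3) gives $M(K,S)\ge(r+1)S(2r-O(1))$. The upper limit is therefore at least $S/(8s^2)\ge1/(32S)$. ∎

### 3.2 Algebraic maps

For algebraic maps we obtain the exact memory threshold and the exact asymptotic cost per degree.

**Theorem 3.6.** *Let $\Phi$ be algebraic, and let $S\ge1$.*

1. *If $S<d$, then $\liminf_{K\to\infty}M(K,S)/K^2\ge1/(4dS)$.*
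2. *If $\Phi$ is integral and $S\ge d$, then $M(K,S)\le eK$ for all $K$, and $M(K,S)/K\to e$.*
3. *If $\Phi$ is not integral, then $M(K,S)\ge cK^{1+1/S}$ for all $K$, where $c>0$ depends only on $d$, $e$ and $S$.*

*Proof.* *Part 1.* By (3.1) and Lemma 3.1, $\nu(r,S)\le rd+Se$. Now use (3.3) with $s=S$ and $r=\lfloor K/(2d)\rfloor$.

*Part 2.* By (3.1) and (3.3) with $r=e-1$, we have $\liminf M(K,S)/K\ge e(s+1-S)/s$ for every $s\ge S$. Letting $s\to\infty$ gives the lower bound $e$. It remains to construct a scheme with memory $d$ and cost $eK$.

Let $g$ be the genus of $X$, and let $Z$ be the pole divisor of $z$, which has degree $d$. For a divisor $B$, let $L(B)$ be the space of meromorphic functions $f$ with $\operatorname{div}f\ge-B$. Let $i(B)$ be the dimension of the space of meromorphic differentials $\omega$ with $\operatorname{div}\omega\ge B$. The Riemann–Roch theorem [5, §§16–17] states that
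$$\dim L(B)-i(B)=\deg B+1-g.$$

For $1\le k\le K$, list the poles $\mathfrak p_t$ and the zeros $\mathfrak q_t$ of $w-\alpha_k$ with multiplicity, using the indices $(k-1)e<t\le ke$. Put $B_t=\sum_{l\le t}(\mathfrak p_l-\mathfrak q_l)$ for $0\le t\le eK$. Then $B_{ke}=-\operatorname{div}u_k(w)$. Since $\Phi$ is integral, $\mathfrak p_t\le Z$ for all $t$. Let $\mathfrak o\in X$ be the point over $z=\infty$ at which $1/z$ is a local coordinate and $w=\Phi(z)$.

The divisors $B_t-Z$ have degree $-d$, so $i(B_t-Z)=g-1+d$. Whenever $i(B)>0$, we have $i(B+\mathfrak p)=i(B)-1$ for all but finitely many points $\mathfrak p$. Choosing $g-1+d$ points one after another, we obtain an effective divisor $D$ of this degree that avoids $\mathfrak o$ and satisfies
$$i(D_t-Z)=0,\qquad D_t:=D+B_t,\quad 0\le t\le eK.$$
Then $i(B)=0$ for all $B\ge D_t-Z$. Hence the spaces
$$L(D_t-Z),\quad L(D_t),\quad L(D_t+\mathfrak p_{t+1}),\quad L(D_t+Z)$$
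have dimensions $0$, $d$, $d+1$ and $2d$.

If both $f$ and $zf$ lie in $L(D_t)$, then $f\in L(D_t-Z)$, so $f=0$. Comparing dimensions gives $L(D_t+Z)=L(D_t)\oplus zL(D_t)$. The space $L(D_t+\mathfrak p_{t+1})$ lies between $L(D_t)$ and $L(D_t+Z)$. Thus there is an $f_t\in L(D_t)$ with
$$L(D_{t+1})\subseteq L(D_t+\mathfrak p_{t+1})=L(D_t)+\mathbb Czf_t. \tag{3.4}$$

Now take polynomial parts of the expansions at $\mathfrak o$, and put
$$V_t=\mathbb C+\{[f]:f\in L(D_t)\}.$$
We have $\dim V_t\le d+1$, and $V_0=\mathbb C$ because $D$ avoids $\mathfrak o$. Since $[zf]-z[f]$ is a constant, (3.4) gives $V_{t+1}\subseteq V_t+\mathbb Cz[f_t]$. Finally, $\operatorname{div}u_k(w)+D_{ke}=D\ge0$, so $b_k\in V_{ke}$ by (2.1).

*Part 3.* We may assume that $K\ge4$. Consider a scheme of cost $M=M(K,S)$, and put $\tau=\lceil4M/K\rceil\le5M/K$. It suffices to show that $K\le C\tau^S$ with $C=C(d,e,S)$.

Choose $k$ with $\lceil K/2\rceil\le k\le K$ so that $t_k-\tau k$ is maximal. Comparison with the index $\lceil K/2\rceil$ gives $k\le\lceil K/2\rceil+K/4$, so $K-k\ge K/8$. Moreover, $t_{k+j}-t_k\le\tau j$ for $0\le j\le K-k$. If $1,h_1,\dots,h_S$ span $V_{t_k}$, we can therefore write
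$$b_{k+j}=c_{j,0}+\sum_{i=1}^Sc_{j,i}h_i,\qquad c_{j,0},\dots,c_{j,S}\in\Pi_{\tau j}.$$
Put $\mathbf c_j=(c_{j,1},\dots,c_{j,S})$ and $\lambda=dS\tau+2$. Let $j_0=0$, and $j_l=\lambda^{l-1}$ for $1\le l\le S$. If $j_S>K-k$, then $K\le8\lambda^{S-1}$ and we are done.

Otherwise let $l\le S$ be the least index such that $\mathbf c_{j_0},\dots,\mathbf c_{j_l}$ are linearly dependent over $\mathbb C(z)$. Since $b_k$ is not constant, $l\ge1$. Cramer's rule gives a polynomial relation $\sum_{i\le l}q_{j_i}\mathbf c_{j_i}=0$ with
$$q_{j_l}\ne0,\qquad\deg q_{j_l}\le S\tau j_{l-1},\qquad\deg q_{j_i}\le S\tau j_l.$$
Put $s=j_l$ and $r=(S+1)\tau j_l$, and let all other $q_j$ be zero. Then $\sum q_jb_{k+j}\in\Pi_r$. By Lemma 3.3, the polynomial $\widehat R$ from (3.2) has order at least $k$.

There is a point of $X$ at which $z$ is finite and $w$ has a pole, of order $\kappa\ge1$, say. At this point the term of $R$ with index $j_l$ has a pole of order at least
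$$\kappa j_l-dS\tau j_{l-1}>\kappa j_{l-1},$$
while the other terms have poles of order at most $\kappa j_{l-1}$. Hence $R(z,\Phi)\not\equiv0$, and Lemma 3.1 gives
$$K/2\le k\le rd+se\le\big((S+1)\tau d+e\big)\lambda^{S-1}.$$
This is the required bound. ∎

**Corollary 3.7.** *There is an $S$ with $M(K,S)=O(K)$ if and only if $\Phi$ is algebraic and integral, and the least such $S$ is $d$. There is an $S$ with $M(K,S)/K\to1$ if and only if $\psi$ is rational.*

*Proof.* The first assertion follows from Theorems 3.5 and 3.6. For the second, note that $e=1$ exactly when $\psi$ is rational. In this case the only pole of $w$ on $X$ is $\mathfrak o$, so $\Phi$ is integral. ∎

### 3.3 Uniform bounds

So far $S$ was fixed and $K$ was large. For the sets in Sections 4 and 5, the map $\Phi$ satisfies an algebraic differential equation of first order. This leads to bounds for all $K$ and $S$.

Suppose that $G(x,y,y')$ is a polynomial of total degree at most $\delta$ with $G(x,\varphi,\varphi')=0$. Put
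$$f_0(x)=G_y(x,\varphi,\varphi'),\qquad f_1(x)=G_{y'}(x,\varphi,\varphi'),$$
and assume that $f_1\not\equiv0$. Let $c_1x^\beta$ be the lowest term of $f_1$, and let $c_0$ be the coefficient of $x^{\beta-1}$ in $f_0$ (zero if $\beta=0$). Define
$$\gamma_0=\max\{\beta+1,|c_0/c_1|\},\qquad C_G=\max\{4\delta,\gamma_0\}.$$

**Lemma 3.8.** *Under these assumptions, $\nu(r,s)\le C_G(r+1)(s+1)$ whenever $r<e$ or $s<d$.*

*Proof.* We first show that if a Puiseux series $\eta\ne\varphi$ solves $G(x,\eta,\eta')=0$, then the order $\gamma$ of $\theta=\eta-\varphi$ is at most $\gamma_0$. Suppose that $\gamma>\gamma_0$. Then $\gamma>1$, and Taylor's formula shows that $f_0\theta+f_1\theta'$ has order at least $2\gamma-2$. If $f_0$ has order less than $\beta-1$, this series has order less than $\beta-1+\gamma$. Otherwise its order equals $\beta-1+\gamma$, because $c_0+\gamma c_1\ne0$. In both cases $\gamma\le\beta+1$, a contradiction.

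By (3.1), it now suffices to prove
$$\operatorname{ord}R\le C_G(rs+r+s) \tag{3.5}$$
for every $R$ of finite order with partial degrees $r$ and $s$. Under multiplication of polynomials the left side is additive and the right side is superadditive. We may therefore assume that $R$ is irreducible. If $rs=0$, then $R$ is linear in one variable and $\operatorname{ord}R\le1$.

Let $r,s\ge1$. Write $G=\sum_{i=0}^\delta G_i(x,y)(y')^i$ and put
$$R^*=\sum_{i=0}^\delta G_i\,(-R_x)^iR_y^{\delta-i}.$$
This polynomial has type $(2\delta r,2\delta s)$. Along $y=\varphi(x)$, the series $R_x+R_y\varphi'$ has order at least $\operatorname{ord}R-1$. Replacing $-R_x$ by $R_y\varphi'$ turns $R^*$ into $R_y^\delta G=0$. Hence $\operatorname{ord}R^*\ge\operatorname{ord}R-1$.

If $R$ does not divide $R^*$, Lemma 3.1 gives $\operatorname{ord}R\le1+4\delta rs$.

If $R$ divides $R^*$, factor $R=a(x)\prod_{i=1}^s(y-\eta_i)$ over the Puiseux series. The roots $\eta_i$ are simple and differ from $\varphi$. Each satisfies $\eta_i'=-R_x/R_y$ along $y=\eta_i$, and hence solves the differential equation. The first paragraph gives $\operatorname{ord}R\le r+\gamma_0s$. In both cases (3.5) holds. ∎

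**Theorem 3.9.** *Suppose that $z$, $\Phi$ and $\Phi'$ are algebraically dependent over $\mathbb C$. Then a polynomial $G$ as above exists, and for any such $G$ and all $K,S\ge1$,*
$$M(K,S)\ge\frac{K}{64C_G}\min\Big\{\frac KS,\,e\Big\},\qquad\text{and}\qquad M(K,S)\ge\frac{K^2}{64C_GS}\quad\text{if }2S\le d.$$
*If moreover $\Phi$ is transcendental, then $M(K,S)$ lies between two positive multiples of $K+K^2/S$, with constants depending only on $E$.*

*Proof.* The functions $x,\varphi,\varphi'$ are also algebraically dependent. If $\varphi$ is transcendental, take a nonzero relation $G$ of least degree in $y'$. If $\varphi$ is algebraic, take $G=\widehat F_x+\widehat F_yy'$. In both cases $f_1\not\equiv0$.

If $K<4C_GS$, both bounds follow from $M(K,S)\ge K$. Otherwise put
$$s=2S-1,\qquad\rho=\Big\lfloor\frac K{4C_GS}\Big\rfloor\ge\frac K{8C_GS}.$$
Let $r+1=\rho$ if $2S\le d$, and $r+1=\min\{\rho,e\}$ otherwise. Lemma 3.8 gives $\nu(r,s)\le K/2$. By (3.3),
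$$M(K,S)\ge(r+1)S\Big\lfloor\frac K{4S}\Big\rfloor\ge\frac{(r+1)K}8,$$
which proves both bounds. The last assertion follows with Proposition 2.3. ∎

### 3.4 Perturbed polynomials

The thresholds $d$ and $e$ cannot be avoided by allowing a small fixed error. We measure the error in the maximum norm on $E$, on the scale $\mu^k$.

For $\sigma>1$ let $\Gamma_\sigma=\{z:|U(\Phi(z))|=\sigma\mu\}$. We use three known facts, which hold uniformly on $\Gamma_\sigma$:

- $|u_k(\Phi)|/(\sigma\mu)^k$ lies between two positive constants [21, Lemma 2];
- $b_k/u_k(\Phi)\to1$ as $k\to\infty$ [16, equation (15)];
- $|p|\le\sigma^k\|p\|_E$ for $p\in\Pi_k$, by the Bernstein–Walsh lemma [13, Theorem 5.5.7].

**Proposition 3.10.** *Let $S\ge1$ and $\tau>0$, and suppose that $S<d$ or $\tau<e$. Then there is an $\varepsilon>0$ with the following property. If $p_k\in\Pi_k$ and $\|p_k-b_k\|_E\le\varepsilon\mu^k$ for all large $k$, then for all large $K$ every scheme with memory $S$ that generates $p_0,\dots,p_K$ costs more than $\tau K$.*

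*Proof.* If $S<d$, take $s=S$ and $r$ large. Otherwise take $r=e-1$ and $s$ large. In this way we achieve $(r+1)(s+1-S)>\tau s$, with $r<e$ or $s<d$. By Lemma 3.2, it suffices to show that $(p_k)$ is $(r,s)$-free at all large $k$.

On $\Gamma=\Gamma_2\cup\Gamma_3$, the three facts give $p_k/u_k(\Phi)=1+O(\varepsilon)$ for large $k$, with an implied constant independent of $k$ and $\varepsilon$. Suppose that $\sum_{j=0}^sq_jp_{k+j}=q$ with $q,q_j\in\Pi_r$ and $\max_j\|q_j\|_\Gamma=1$. With $R$ from (3.2),
$$q/u_k(\Phi)=R(z,\Phi)+O(\varepsilon)\quad\text{on }\Gamma.$$
By (3.1) and the identity theorem, $R(z,\Phi)$ does not vanish identically on $\Gamma_3$. Only finitely many tuples $(\alpha_{k+1},\dots,\alpha_{k+s})$ occur, so $R$ ranges over a compact set of such polynomials. Hence $\|R(z,\Phi)\|_{\Gamma_3}$ has a positive lower bound and $\|R(z,\Phi)\|_{\Gamma_2}$ has an upper bound, both independent of $k$ and $\varepsilon$. For small $\varepsilon$ we obtain
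$$\|q\|_{\Gamma_3}\ge c(3\mu)^k,\qquad\|q\|_{\Gamma_2}\le C(2\mu)^k,$$
with constants $c,C>0$. The two norms are equivalent on $\Pi_r$, so $k$ is bounded. ∎

## 4 The cost on real intervals

We begin with a case in which a short recursion can be written down directly, and then treat all finite unions of intervals.

### 4.1 Two symmetric intervals

Let $E=[-D,-C]\cup[C,D]$ with $0<C<D$. Put $a=(C+D)/2$, and take the sequence $(a,-a,a,-a,\dots)$. The formula for $\psi$ in [17, Proposition 4.1] shows that $\zeta=\Phi^2-a^2$ satisfies
$$\zeta+\frac{\mu^4}{\zeta}=z^2-\frac{C^2+D^2}2,\qquad\mu^2=\frac{D^2-C^2}4.$$
We multiply by $u_k(\Phi)$, use $u_{k+2}(\Phi)=\zeta u_k(\Phi)$, and take polynomial parts. For $k\ge2$ this gives
$$b_{k+2}=\Big(z^2-\frac{C^2+D^2}2\Big)b_k-\mu^4b_{k-2}+\ell_k,\qquad\ell_k=\big[z^2(u_k(\Phi)-b_k)\big]\in\Pi_1.$$
This recursion keeps four consecutive polynomials and uses two multiplications per degree. Theorem 4.2 with $n=2$ will show that neither number can be lowered in schemes with bounded memory and linear cost.

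### 4.2 Any number of intervals

Let $E=\bigcup_{j=1}^N[\xi_{2j-1},\xi_{2j}]$ with $\xi_1<\dots<\xi_{2N}$, and put $H(z)=\prod_{i=1}^{2N}(z-\xi_i)$. We need three known facts, all of which can be found in [15, Theorems 2.1 and 4.2 and equation (3.9)].

First, $m_j$ is the equilibrium mass of the $j$th interval. Second, there is a monic polynomial $h$ of degree $N-1$ such that
$$\sum_{j=1}^N\frac{m_j\Phi'(z)}{\Phi(z)-a_j}=\frac{h(z)}{\sqrt{H(z)}}, \tag{4.1}$$
both sides being the derivative of the complex Green's function. Third, if all $nm_j$ are integers for a positive integer $n$, then $E=P^{-1}([-1,1])$ for a polynomial $P$ of degree $n$. We take $P$ with positive leading coefficient.

From now on $n$ is the least common denominator of $m_1,\dots,m_N$, with $n=\infty$ if some $m_j$ is irrational. Clearly $n\ge N$. For $n<\infty$, the relation $Q(\Phi)=P+\sqrt{P^2-1}$ used below is due to Schiefermayr and Sète [14]. We need in addition the irreducibility of the resulting equation and the transcendence for $n=\infty$.

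**Proposition 4.1.** *If $n=\infty$, then $\Phi$ is transcendental. If $n<\infty$, then the minimal polynomial of $\Phi$ is*
$$F_0(z,w)=Q(w)^2-2P(z)Q(w)+1,\qquad Q(w)=\mu^{-n}\prod_{j=1}^N(w-a_j)^{nm_j}.$$
*In particular, $\Phi$ is then integral, with $d=2n$ and $e=n$.*

*Proof.* Suppose that $\Phi$ is algebraic. On the compact Riemann surface of the field $\mathbb C(z,\Phi,\sqrt H)$, equation (4.1) is an identity of differentials,
$$\sum_{j=1}^N\frac{m_j\,dw}{w-a_j}=\frac{h\,dz}{\sqrt H}.$$
The right side is pulled back from the Riemann surface of $\sqrt H$, where its only poles lie over $z=\infty$ and have residues $\pm1$. Its residues are therefore integers. At a zero of $w-a_j$ of order $\kappa$, the left side has residue $\kappa m_j$. Hence $n<\infty$.

Now let $n<\infty$. The Green's function of $\widehat{\mathbb C}\setminus E$ with pole at infinity equals both $\frac1n\log|Q(\Phi)|$ and $\frac1n\log|P+\sqrt{P^2-1}|$. Comparing leading coefficients gives $Q(\Phi)=P+\sqrt{P^2-1}$. Thus $F_0(z,\Phi)=0$, and $F$ divides $F_0$.

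On $X$ we have $2P(z)=Q(w)+1/Q(w)$. The function $w-a_j$ has $e$ zeros, counted with multiplicity, and at these points $P(z)$ has poles of total order $enm_j$. Every pole of $P(z)$ has order divisible by $n$. So $em_j$ is an integer for each $j$, which forces $e\ge n$.

It follows that $F_0/F$ is a polynomial in $w$ alone. It divides the coefficient of $z^n$ in $F_0$, which is a nonzero constant multiple of $Q$. Since $F_0\equiv1$ modulo $Q$, it is constant. ∎

**Theorem 4.2.** *Let $E$ consist of $N$ disjoint real intervals, and let $n\le\infty$ be the least common denominator of their equilibrium masses.*

1. *For all $K\ge1$ and $1\le S\le n$,*
$$\frac{K^2}{1536\,NS}\le M(K,S)\le K+\frac{K^2}{2S}.$$
2. *If $n<\infty$ and $S<2n$, then $\liminf_{K\to\infty}M(K,S)/K^2\ge1/(8nS)$.*
3. *If $n<\infty$ and $S\ge2n$, then $M(K,S)/K\to n$, and for all $K\ge1$,*
$$\frac K{1536\,N}\min\Big\{\frac KS,\,n\Big\}\le M(K,S)\le K\min\Big\{1+\frac K{2S},\,n\Big\}.$$

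*Proof.* Define the polynomials
$$\widehat H(x)=x^{2N}H(1/x),\qquad\widehat h(x)=x^{N-1}h(1/x),$$
$$A(y)=\prod_{j=1}^N(1-a_jy),\qquad B(y)=\sum_{j=1}^N\frac{m_jA(y)}{1-a_jy}.$$
All four take the value $1$ at the origin. Writing (4.1) in the coordinates $x,y$ and squaring, we find $G(x,\varphi,\varphi')=0$ for
$$G=x^2\widehat H(x)B(y)^2(y')^2-y^2A(y)^2\widehat h(x)^2.$$
Here we may take $\delta=4N+2$. Moreover, $f_0=-2x+O(x^2)$ and $f_1=2x^2+O(x^3)$. Thus $\gamma_0=3$ and $C_G=16N+8\le24N$. The assertions now follow from Propositions 2.3 and 4.1 and Theorems 3.6 and 3.9. ∎

For $N\ge2$, the case $n=\infty$ is the typical one. By the maximum principle, the harmonic measure $m_1$ increases strictly when $\xi_1$ moves to the left. With the other endpoints fixed, $n$ is therefore finite for only countably many values of $\xi_1$.

The recursion in [17, Proposition 2.4] has cost $K$ and memory $O(K)$. At this cost, the order of its memory cannot be improved for any union of two or more intervals, including the symmetric ones.

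**Corollary 4.3.** *If $E$ consists of $N\ge2$ disjoint real intervals and $M(K,S)=K$, then $S\ge K/(98N)$.*

*Proof.* We may assume that $K\ge98N$. Put $s=\lfloor K/(49N)\rfloor-1\ge1$. Since $e=n\ge2$, Lemma 3.8 gives $\nu(1,s)\le48N(s+1)\le K-s$. In a scheme of cost $K$ we have $t_K\le K$ and $t_{K-s}\ge K-s$. Lemmas 3.2 and 3.3 with $r=1$ and $k=K-s$ yield $s\ge2(s+1-S)$. Hence $S\ge(s+2)/2\ge K/(98N)$. ∎

## 5 Three non-real examples

The first two examples are the non-real sets studied numerically in [17, Section 5]. The third concerns the classical Faber polynomials.

### 5.1 Two disks of equal radius

Here $m_1=m_2=1/2$, as for two symmetric intervals. Nevertheless, the cost is of the largest possible order.

**Proposition 5.1.** *If $E$ consists of two disjoint closed disks of equal radius, then $M(K,S)$ is of order $K+K^2/S$, uniformly in $K,S\ge1$.*

*Proof.* A similarity transforms the Faber–Walsh polynomials by an affine substitution and scaling [17, Proposition 3.4], which does not change $M(K,S)$. We may therefore assume that the centers are real and symmetric about $0$.

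Let $\chi(z)=z+O(1/z)$ be the unique normalized conformal map of $\widehat{\mathbb C}\setminus E$ onto the complement of two horizontal slits [12, Chapter VII]. By uniqueness it commutes with $z\mapsto\bar z$ and $z\mapsto-z$. Thus the slits form a set $E_0=[-D,-C]\cup[C,D]$. By the uniqueness in Theorem 2.1, $\Phi=\Phi_0\circ\chi$, where $\Phi_0$ is the map of $E_0$, which is algebraic.

Consider the harmonic function with boundary values $0$ and $1$ on the two components. For $E$ it is an affine function of $\log|(z-p)/(z+p)|$, where $\pm p$ are the two points that are symmetric with respect to both circles. For $E_0$ it is an affine function of $\operatorname{Re}\int d\zeta/\sqrt{H(\zeta)}$, where $H(\zeta)=(\zeta^2-C^2)(\zeta^2-D^2)$. By conformal invariance,
$$\frac{d\chi}{\sqrt{H(\chi)}}=\frac{c\,dz}{z^2-p^2},\qquad c\ne0. \tag{5.1}$$

If $\chi$ were algebraic, (5.1) would hold on a compact Riemann surface. The left side would be the pullback of a holomorphic differential on an elliptic curve, whereas the right side has nonzero residues. So $\chi$ is transcendental, and hence so is $\Phi$.

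By (5.1), both $\Phi$ and $\Phi'$ are algebraic over $\mathbb C(z,\chi)$. Thus $z,\Phi,\Phi'$ are algebraically dependent, and Theorem 3.9 applies. ∎

### 5.2 A polynomial pre-image

Let $E=\{z:z^n\in\Omega\}$ with $n\ge2$, where $\Omega$ is the set used in [17, Section 5.2]. The exterior conformal map $\widetilde\psi$ of $\Omega$ is rational of degree $2$, with simple poles at infinity and at one finite point. By [17, Theorem 3.2], $w=\Phi(z)$ satisfies
$$z^n=f(w),\qquad f(w)=\widetilde\psi\big(\mu^{-n}w^n+\widetilde\psi^{-1}(0)\big).$$

The function $f$ has degree $2n$ and a pole of order $n$ at infinity. Since $f(0)=0$, its $n$ finite poles are nonzero and therefore simple. By Eisenstein's criterion at such a pole, applied to the reciprocal equation, $z^n-f(w)$ is irreducible over $\mathbb C(w)$. Clearing the denominator shows that $\Phi$ is integral, with $d=2n$ and $e=n$.

For the example with five components in [17], Theorem 3.6 therefore generates the Faber–Walsh polynomials of all degrees with memory $10$ and five multiplications per degree. No larger fixed memory lowers this asymptotic rate, and with memory $9$ the cost is quadratic.

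### 5.3 Polygons

Finally, let $N=1$, so that the $b_k$ are the monic Faber polynomials.

**Proposition 5.2.** *Let $E$ be the closed region bounded by a Jordan polygon. Then $\Phi$ is transcendental, so Theorem 3.5 applies. If all angles are rational multiples of $\pi$, then $M(K,S)$ is of order $K+K^2/S$, uniformly in $K,S\ge1$.*

*Proof.* Let $\mathcal G$ be the group generated by the reflections in the lines containing the sides. By repeated Schwarz reflection, $\gamma\circ\psi$ is an analytic continuation of $\psi$ for every orientation-preserving $\gamma\in\mathcal G$. If $\psi$ were algebraic, $\mathcal G$ would be finite and would fix the centroid of an orbit. This point would lie on all the lines. That is impossible, because the lines of two adjacent sides meet only in their common vertex.

If the angles are rational multiples of $\pi$, the Schwarz–Christoffel formula shows that $\psi'$ is algebraic. Hence $\Phi'=1/\psi'(\Phi)$ is algebraic over $\mathbb C(\Phi)$, and Theorem 3.9 applies. ∎

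In particular, the Faber polynomials of a rectangle attain the general upper bound of Proposition 2.3, up to a constant factor, for every amount of memory.
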